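# Distributed Regression Learning with Randomly Allocated Dependent Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Distributed kernel ridge regression splits $N$ samples among $m$ machines and averages the local estimators. For dependent samples, existing analyses assume strong mixing and keep the samples in their original order. We prove that, if the samples are allocated at random, the local sample size required for independent data is also sufficient for dependent data. No mixing condition is needed, because the error bound involves only the dependence between pairs of samples. When this dependence decays polynomially, at any positive rate, the algorithm attains the minimax rate in probability in the $L^2$-metric and the $K$-metric. The admissible number of machines is optimal among all partitions up to one logarithm, and it is polynomially larger than consecutive blocks can allow.

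## 1. INTRODUCTION

Kernel ridge regression is a standard way of learning a function from data. Let $X$ be a compact metric space and $\rho$ an unknown distribution on $Z=X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $H_K$. Write $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. Each sample $z_i=(x_i,y_i)$, $i\in[N]=\{1,\dots,N\}$, has law $\rho$. For $S\subset[N]$ and $\lambda>0$, put

$$f_S=\arg\min_{f\in H_K}\Big\{\frac1{|S|}\sum_{i\in S}(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$

The subscript $D$ will stand for the whole sample, $S=[N]$.

The dependence between two $\sigma$-fields is measured by $\alpha(\mathcal F,\mathcal G)=\sup_{F\in\mathcal F,G\in\mathcal G}|P(F\cap G)-P(F)P(G)|$. The usual strong mixing coefficient $\alpha_l$ is the largest value of this quantity between $\sigma(z_i:i\le k)$ and $\sigma(z_i:i\ge k+l)$. We use only the pairwise coefficients

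$$\alpha_{ij}=\alpha(\sigma(z_i),\sigma(z_j))\le\alpha_{|i-j|}.$$

These can decay when $\alpha_l$ does not, as happens for functions of long memory Gaussian sequences.

In distributed learning, $N=mn$ with $m\ge2$, the index set is divided into subsets $S_1,\dots,S_m$ of size $n$, and the output is

$$\bar f=\frac1m\sum_{j=1}^mf_{S_j}.\tag{2}$$

For independent samples this algorithm was studied in [15, 8, 7]. With regularity $\beta$ and capacity exponent $s$, both defined in Section 2, Lin and Cevher [7] obtain the optimal rate for $m\le N^{(2\beta+s-1)/(2\beta+s)-\varepsilon}$. For strongly mixing samples, Zheng, Sun and Pang [16], building on [11], give capacity independent rates in the $K$-metric. Their best rate requires $m\le N^{(2\beta-1)/(2\beta+1)}$. The closest later work is that of Sun and Lin [12], who bring in the capacity and obtain almost the rates of independent sampling when the mixing is fast enough and $m$ is restricted.

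The hypotheses of [16] and [12] allow the subsets to be consecutive blocks. We show that, under polynomial mixing, such blocks cost a power of $N$ in the number of machines. Our main result is that a uniformly random partition removes this cost, and removes the need for mixing as well.

Random partitions are already prescribed in [15, 7], but for independent data they do not change the law of $\bar f$. For dependent data they do not create independence. The noise need not be centered given the inputs, and given the sample all local estimators share a bias that averaging cannot reduce. We control this bias by expanding it to order $\log N$ and bounding every term by linear statistics of the sample.

Section 2 states the results and Section 3 collects four lemmas. The error bounds are proved in Section 4, and the learning rates and lower bounds in Section 5.

## 2. ASSUMPTIONS AND MAIN RESULTS

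We assume $|y|\le M$ almost surely. Unless stated otherwise, **the partition is uniformly random and independent of the sample**.

Let $L_Kf=\int f(x)K_x\,d\rho_X$ and $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$. The norms of $L^2(\rho_X)$ and $L^\infty(\rho_X)$ are $\|\cdot\|_\rho$ and $\|\cdot\|_\infty$. For $f\in H_K$, put

$$\|f\|_\lambda^2=\|f\|_\rho^2+\lambda\|f\|_K^2=\|(L_K+\lambda I)^{1/2}f\|_K^2.$$

With $\phi(x)=(L_K+\lambda I)^{-1/2}K_x$, define the effective dimension and its uniform version by

$$\mathcal N=\max\Big\{1,\int\|\phi\|_K^2\,d\rho_X\Big\},\qquad B=\max\{1,\operatorname*{ess\,sup}\|\phi\|_K^2\}.$$

Thus $\mathcal N\le B\le\max\{1,\kappa^2/\lambda\}$. Let $r_{ij}\le1$ be the maximal correlation between square integrable functions of $z_i$ and of $z_j$. Dependence enters only through

$$V=\frac{\mathcal N}N+\frac1{N^2}\sum_{i\ne j}\min\{r_{ij}\mathcal N,\ 15\alpha_{ij}B\}.$$

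Finally, set

$$\mathcal E=(M+\|f_\lambda-f_\rho\|_\infty)^2\,V+\|f_\lambda-f_\rho\|_\rho^2.$$

The letter $C$ denotes absolute constants. The letter $C'$ denotes constants that may also depend on $\kappa$, $M$ and the fixed parameters in (5)–(7) below.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. If $n\ge C_0B\log N$, then there is an event $\Omega$ such that*

$$P(\Omega^c)\le CBV,\qquad E\big[\|\bar f-f_\lambda\|_\lambda^2\,1_\Omega\big]\le C\mathcal E.\tag{3}$$

*Moreover, for $0<\delta<1$, with probability at least $1-\delta-CBV$,*

$$\|\bar f-f_D\|_\lambda^2\le\frac C{\delta^2}\Big(\frac{B\log N}n+BV\Big)\mathcal E.\tag{4}$$

The condition on $n$ does not involve the dependence, and (3) does not involve $m$.

To obtain rates we use the regularity condition

$$f_\rho=L_K^\beta u_\rho,\qquad u_\rho\in L^2(\rho_X).\tag{5}$$

The next theorem uses the error criterion of [16] and has no exceptional event.

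**Theorem 2.** *Assume (5) with $\frac12\le\beta\le1$. Let $\lambda\le\kappa^2$ and $n\lambda\ge C_0\kappa^2\log N$, and put $\bar\alpha=N^{-1}+N^{-2}\sum_{i\ne j}\alpha_{ij}$. Then*

$$E\|\bar f-f_\rho\|_K^2\le C'\Big\{\lambda^{2\beta-1}+\frac{\bar\alpha}{\lambda^2}\Big(1+\frac{\log N}{n^2\lambda^3}\Big)\Big\}.$$

Now suppose that, for some $0<s\le\nu\le1$ and $t>0$,

$$\mathcal N\le c_0\lambda^{-s},\qquad B\le c_0\lambda^{-\nu}\qquad(0<\lambda\le1),\tag{6}$$

$$\alpha_{ij}\le c_0|i-j|^{-t}\qquad(i\ne j).\tag{7}$$

Condition (6) always holds with $s=\nu=1$. Smaller values of $\nu$ follow from the embedding condition of [3]. Define

$$\lambda_*=\begin{cases}N^{-1/(2\beta+s+(\nu-s)/t)},&t>1,\\ (\log N/N)^{1/(2\beta+\nu)},&t=1,\\ N^{-t/(2\beta+\nu)},&0<t<1.\end{cases}$$

**Corollary 1.** *Assume (5)–(7) with $\nu/2<\beta\le1$. Take*

$$\lambda=\max\{\lambda_*,\ (C_0c_0\log N/n)^{1/\nu}\},$$

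*and suppose that $\lambda\le1$. With probability at least $1-\delta-C'\lambda_*^{2\beta-\nu}$,*

$$\|\bar f-f_\rho\|_\rho^2\le C'\delta^{-1}\lambda^{2\beta}.$$

*If $\beta\ge\frac12$, then on the same event $\|\bar f-f_\rho\|_K^2\le C'\delta^{-1}\lambda^{2\beta-1}$, and also*

$$E\min\{1,\|\bar f-f_\rho\|_K^2\}\le C'\lambda^{2\beta-1}.$$

*In particular, these bounds hold with $\lambda=\lambda_*$ whenever*

$$m\le\frac{N\lambda_*^\nu}{C_0c_0\log N}.\tag{8}$$

For the lower bounds, a *model* consists of a finite space $X$, a kernel, and a joint law of $N$ identically distributed samples. It is *admissible* if (5)–(7) hold with $c_0=1$ and $\kappa,M,\|u_\rho\|_\rho\le1$. An estimator $\hat f$ with values in $H_K$ *fails at scale $\theta$* if, in some admissible model,

$$P\big(\|\hat f-f_\rho\|_\rho^2\ge c\,\theta^{2\beta}\ \text{ and }\ \|\hat f-f_\rho\|_K^2\ge c\,\theta^{2\beta-1}\big)\ge c.$$

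Here $c>0$ depends only on $s,\nu,\beta,t$.

**Theorem 3.** *Let $\nu/2<\beta\le1$, and let $N$ be large.*

*(i) Every estimator fails at scale $\lambda_*$. For $t>1$ the model can be chosen with $\alpha_l\le l^{-t}$.*

*(ii) For any rule choosing $\lambda$ and the partition, even a data dependent one, the estimator (2) fails at scale $n^{-1/\nu}$, in a model with independent samples.*

*(iii) With consecutive blocks and any $\lambda$, the estimator (2) fails at scale $n^{-t/((1+t)\nu)}$, in a model with $\alpha_l\le l^{-t}$.*

Thus the rates given by $\lambda_*$ are minimax. To attain them, any partition needs $m=O(N\lambda_*^\nu)$, which matches (8) up to the logarithm. Consecutive blocks need $m=O(N\lambda_*^{\nu+\nu/t})$.

## 3. PRELIMINARY LEMMAS

After discarding a null set, we may assume that all almost sure bounds hold everywhere. Let $\rho_S=|S|^{-1}\sum_{i\in S}\delta_{z_i}$, $\Delta=\rho_D-\rho$ and $q=\lceil\log N\rceil$. From now on $S$ is a uniformly random $n$-subset of $[N]$, and $E_S$ denotes expectation over $S$, or over the partition, with the sample fixed. Vectors and tensors carry their Hilbert norms, and operators carry the operator norm.

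We use the covariance inequality of Dehling and Philipp [1]. For bounded random vectors in a separable Hilbert space,

$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le15\,\alpha(\sigma(U),\sigma(U'))\,\|U\|_\infty\|U'\|_\infty.\tag{9}$$

**Lemma 3.1.** *If $F$ takes values in a separable Hilbert space and $\|F(z)\|\le\|\phi(x)\|$, then $E\|\int F\,d\Delta\|^2\le V$.*

Proof: Expand the square. A diagonal covariance is at most $\mathcal N$. An off-diagonal covariance is at most $15\alpha_{ij}B$ by (9), and at most $r_{ij}\mathcal N$ by expansion in an orthonormal basis. ∎

**Lemma 3.2.** *Let $v_1,\dots,v_N$ be fixed vectors with $\|v_i\|^2\le b$, and put $\bar b=N^{-1}\sum_i\|v_i\|^2$.*

*(a) The vector $U=n^{-1}\sum_{i\in S}v_i-N^{-1}\sum_iv_i$ satisfies $E_S\|U\|^2\le\bar b/n$ and $E_S\|U\|^4\le3\bar b^2/n^2+4b\bar b/n^3$.*

*(b) If $T=N^{-1}\sum_iv_i\otimes v_i\preceq2I$ and $n\ge bq$, then*

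$$\Big(E_S\Big\|\frac1n\sum_{i\in S}v_i\otimes v_i-T\Big\|^{4q}\Big)^{1/(4q)}\le C\sqrt{bq/n}.$$

*(c) Every Hilbert space valued function $Q$ of $n$-subsets satisfies*

$$E_S\Big\|\frac1m\sum_jQ(S_j)\Big\|^2\le\|E_SQ(S)\|^2+\frac2mE_S\|Q(S)\|^2.$$

Proof: (a) The expectation of a convex function of a sum is no larger without replacement than with replacement [6, 5]. With replacement, both bounds follow by expanding the powers.

(b) The operators act on a space of dimension at most $N$. Each centered summand has norm at most $b$, and its expected square has norm at most $2b$. The operator Bernstein inequality without replacement [5, Theorem 1] bounds the probability that the norm in (b) exceeds $u$ by

$$2N\exp\big(-n\min\{u^2,u\}/(8b)\big).$$

For $u=\tau\sqrt{bq/n}$ with $\tau\ge16$, this is at most $2e^{-\tau q/16}$. Integrating the tail proves (b).

(c) The pair $(S_1,S_2)$ is a uniform oriented edge of the Kneser graph, in which disjoint $n$-subsets are adjacent. Its eigenvalues are $(-1)^k\binom{N-n-k}{n-k}$ for $0\le k\le n$, where $k=0$ corresponds to the constants [4, Section 9.4]. On centered functions the transition operator therefore has norm at most $n/(N-n)=1/(m-1)$. Hence each covariance between two different subsets is at most $1/(m-1)$ times the variance. Summing the covariances proves (c). ∎

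The next lemma adapts the idea of Mingo and Speicher [9] of orienting a graph so that a graph sum becomes a product of operators.

A *network* is a finite connected multigraph in which each vertex $a$ carries a finite signed measure $\mu_a$ on $X$. Its value is

$$\int\prod_{\text{edges }aa'}\langle\phi(x_a),\phi(x_{a'})\rangle\prod_ad\mu_a(x_a).$$

Each vertex is either *terminal* or *inner*. An inner vertex has even degree $2d_a$, with loops counted twice, and has $\mu_a=h_a\rho_X$ with $|h_a|\le1$. An *inner component* is a connected component of the subgraph induced by the inner vertices.

**Lemma 3.3.** *Suppose that a network has at least two terminals, that no terminal has a loop, and that every inner component is adjacent to at least two terminals. Then its value has modulus at most*

$$\prod_{b\ \mathrm{terminal}}\Big\|\int\phi^{\otimes\deg b}\,d\mu_b\Big\|\ \prod_{a\ \mathrm{inner}}B^{d_a-1}.$$

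Proof: We use induction on the number of edges. If an inner vertex $a$ has a loop, remove it and replace $h_a$ by $h_a\|\phi\|^2/B$. This extracts a factor $B$ and lowers $d_a$ by one, as required.

Next suppose that a connected set $\Gamma$ of inner vertices has exactly one outside neighbor $a$, and that $a$ is inner. By parity, the number of edges between $\Gamma$ and $a$ is even, say $2k$. Fix $x_a=x$. The integral over $\Gamma$ of the edges meeting $\Gamma$ is the value of a smaller network, whose two terminals have degrees $1$ and $2k-1$ and both carry $\delta_x$. By induction its modulus is at most

$$B^k\prod_{a'\in\Gamma}B^{d_{a'}-1}.\tag{10}$$

Extract this factor, absorb the normalized integral into $h_a$, and delete $\Gamma$. This lowers $d_a$ by $k$ and preserves the hypotheses, so induction applies again.

Suppose that neither reduction is possible. We order the vertices so that each inner vertex has both an earlier and a later neighbor. Start with the terminals in any order. A connected component of the vertices not yet ordered has at least two ordered neighbors: a single inner neighbor would allow the second reduction, and a single terminal neighbor would contradict the hypothesis. Choose two such neighbors $a\prec a'$ and a simple path between them with nonempty interior in the component. Insert that interior, in path order, directly after $a$. Repeat until all vertices are ordered.

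Now integrate the vertices in this order. A vertex with $i$ edges to earlier vertices and $j$ edges to later vertices acts by

$$\int\langle\phi^{\otimes i},\cdot\rangle\,\phi^{\otimes j}\,d\mu_a:\ H_K^{\otimes i}\to H_K^{\otimes j},$$

tensored with the identity on the other edges joining processed to unprocessed vertices. The value of the network is the composition of these operators.

At a terminal, the operator norm is at most the Hilbert–Schmidt norm, which is the stated factor. At an inner vertex, $i,j\ge1$. Regard $U\in H_K^{\otimes i}$ as a Hilbert–Schmidt map from $H_K$ to $H_K^{\otimes(i-1)}$. Since $\int\phi\otimes\phi\,d\rho_X\preceq I$,

$$\int\langle U,\phi^{\otimes i}\rangle^2d\rho_X\le B^{i-1}\int\|U\phi\|^2d\rho_X\le B^{i-1}\|U\|_{HS}^2.$$

By the Cauchy–Schwarz inequality, the operator at this vertex has norm at most $B^{(i+j-2)/2}=B^{d_a-1}$. ∎

Call a partition $\tau$ of $[j]$ *closed* if $1$ and $j$ lie in the same block, and write $|\tau|$ for its number of blocks. Define

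$$h_\tau(x)=B^{|\tau|-j}\int\prod_{i=1}^{j-1}\langle\phi(x_i),\phi(x_{i+1})\rangle.$$

Here variables in the same block are identified, the variable of the block containing $1$ equals $x$, and the others are integrated against $\rho_X$. Bound each loop at the fixed block by $B$, and each component of the other blocks by (10). The exponents sum to $j-|\tau|$, so

$$|h_\tau|\le1.\tag{11}$$

The functions $h_\tau$ do not depend on the sample.

For a partition $\pi$ of $[l]$ and a set $J$ of its blocks, define a signed measure $\mu_{\pi,J}$ on $Z^l$ as follows. Variables in the same block are identified. Blocks in $J$ are integrated against $\Delta$, and the others against $\rho$. Let $r=r(\pi,J)$ be the number of singleton blocks outside $J$.

**Lemma 3.4.** *If $l\le q$ and $2\sqrt{q/n}\le\gamma\le1$, then*

$$E_S(\rho_S-\rho)^{\otimes l}=\sum_{\pi,J}c(\pi,J)\,\mu_{\pi,J},\qquad|c(\pi,J)|\le\gamma^r\prod_{b\in\pi}(|b|-1)!\,(2/n)^{|b|-1}.$$

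Proof: Any $k$ distinct indices lie in $S$ with probability $m^{-k}g(k)$, where

$$g(k)=\prod_{i=0}^{k-1}\frac{1-i/n}{1-i/N}.$$

Write $\sigma\le\pi$ if $\sigma$ refines $\pi$. If $\sigma$ splits each $b\in\pi$ into $k_b$ parts, the Möbius function of the partition lattice is $\operatorname{Mob}(\sigma,\pi)=\prod_b(-1)^{k_b-1}(k_b-1)!$. Sorting index tuples by their pattern of equalities and applying Möbius inversion gives

$$E_S\rho_S^{\otimes l}=\sum_\pi\rho_D^\pi\;n^{|\pi|-l}\sum_{\sigma\le\pi}\operatorname{Mob}(\sigma,\pi)\,m^{|\pi|-|\sigma|}g(|\sigma|).$$

Here $\rho_D^\pi$ integrates each block of $\pi$ against $\rho_D$.

Expand $(\rho_S-\rho)^{\otimes l}$, apply this formula to the coordinates carrying $\rho_S$, and substitute $\rho_D=\rho+\Delta$. The measure $\mu_{\pi,J}$ arises exactly when the coordinates carrying $-\rho$ form a subset of its $r$ singletons outside $J$. With $\nabla$ the forward difference, summing over these subsets gives

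$$c(\pi,J)=n^{|\pi|-l}\sum_{\sigma\le\pi}\operatorname{Mob}(\sigma,\pi)\,m^{|\pi|-|\sigma|}\,(\nabla^rg)(|\sigma|-r).$$

Put $\omega=1/n-1/N$. Applying $\nabla^r$ to the identity $(1-k/N)\nabla g(k)=-\omega kg(k)$ yields

$$\Big(1-\frac{k+r}N\Big)\nabla^{r+1}g(k)=\Big(\frac rN-\omega(k+r)\Big)\nabla^rg(k)-\omega r\,\nabla^{r-1}g(k),$$

where the last term is absent if $r=0$. For $k+r\le q$, the coefficient on the left is at least $1/2$, and both coefficients on the right have modulus at most $q/n\le\gamma^2/4$. Since $0\le g\le1$ in this range, induction gives $|\nabla^rg(k)|\le\gamma^r$.

Finally, $\sum_{\sigma\le\pi}|\operatorname{Mob}(\sigma,\pi)|$ is the product over $b\in\pi$ of the number of partitions of $b$ with cyclically ordered parts. Each such partition can be obtained by listing $b$ with its least element first and cutting the list. There are therefore at most $2^{|b|-1}(|b|-1)!$ of them. Since $m^{|\pi|-|\sigma|}\le1$, the bound follows. ∎

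## 4. ERROR BOUND FOR THE RANDOMLY ALLOCATED ALGORITHM

Let $\epsilon(z)=y-f_\rho(x)$, so that $|\epsilon|\le2M$. Define the operator $H_S$ and the vectors $\xi_S,\psi_S$ by

$$H_S=\int\phi\otimes\phi\,d(\rho_S-\rho),\quad\xi_S=\int\epsilon\phi\,d(\rho_S-\rho),\quad\psi_S=\int(f_\rho-f_\lambda)\phi\,d(\rho_S-\rho).$$

The normal equation of (1) and the identity $\lambda f_\lambda=\int(y-f_\lambda(x))K_x\,d\rho$ give the decomposition of [10] in the form

$$(L_K+\lambda I)^{1/2}(f_S-f_\lambda)=(I+H_S)^{-1}(\xi_S+\psi_S).\tag{12}$$

Set $\gamma=2\sqrt{qB/n}$. We take $C_0$ large enough that $\gamma\le1$. The following proposition controls the common bias of the local estimators.

**Proposition 4.1.** *There is a function $Y\ge0$ of the sample with $EY^2\le V$ such that $\|H_D\|\le8\sqrt B\,Y$ and, with $\eta=\gamma+\sqrt B\,Y$,*

$$\|E_S[H_S^{l-1}\xi_S]\|\le256\,MY\,(128\eta)^{l-1}\qquad(1\le l\le q).$$

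Proof: *Step 1: definition of $Y$.* Give a partition the weight $w(\pi)=\prod_{b\in\pi}(|b|-1)!\,q^{1-|b|}$. Counting permutations by their cycles shows that, for $1\le j\le q$,

$$\sum_{\pi\text{ on }[j]}w(\pi)=\prod_{i=0}^{j-1}(1+i/q)\le2^{j-1}.\tag{13}$$

For a closed partition $\tau$ and $d\ge1$, put

$$\zeta(\tau,d)=B^{1/2-d}\Big\|\int h_\tau\phi^{\otimes2d}\,d\Delta\Big\|+\frac{B^{1-d}}{2M}\Big\|\int\epsilon h_\tau\phi^{\otimes(2d-1)}\,d\Delta\Big\|.$$

By (11) and Lemma 3.1, $E\zeta(\tau,d)^2\le4V$. Define

$$Y=\sum_{d\ge1}\sum_{j=1}^q2^{-d}4^{-j}\sum_{\tau\text{ closed on }[j]}w(\tau)\,\zeta(\tau,d).$$

Minkowski's inequality and (13) give $EY^2\le V$. The term $j=d=1$ gives $\|H_D\|\le\|H_D\|_{HS}\le8\sqrt B\,Y$.

*Step 2: one term of the expansion.* It suffices to test against vectors $v=\int\phi\,d\mu_0$ of norm at most one, with $\mu_0$ finitely supported. By Lemma 3.4,

$$\langle v,E_S[H_S^{l-1}\xi_S]\rangle=\sum_{\pi,J}c(\pi,J)\,\mathcal I(\pi,J),$$

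where

$$\mathcal I(\pi,J)=\int\langle v,\phi(x_1)\rangle\prod_{i=1}^{l-1}\langle\phi(x_i),\phi(x_{i+1})\rangle\,\epsilon(z_l)\,d\mu_{\pi,J}.$$

Let $b_*$ be the block containing $l$. Since $\int\epsilon\,d\rho(y|x)=0$, the integral vanishes unless $b_*\in J$. From now on we consider only such pairs $(\pi,J)$.

Form a graph whose vertices are $\{0\}$ and the blocks of $\pi$. For each $0\le i<l$, join the vertices containing $i$ and $i+1$. The terminals are $\{0\}$ and the blocks in $J$. Then $\mathcal I(\pi,J)$ is the value of a network in which each inner block $a$ has degree $2|a|$.

Say that an inner component *hangs at* $b$ if $b$ is its only terminal neighbor. Nothing hangs at $\{0\}$, because that vertex has degree one and is connected to $b_*$. For $b\in J$, let $A_b\subset[l]$ be the union of $b$ and all blocks in components hanging at $b$. These sets are disjoint.

Split $A_b$ into maximal intervals of consecutive integers, called *runs*, and let $d_b$ be their number. If $i$ lies in a block hanging at $b$, then $i-1$ and $i+1$ both lie in $A_b$. Hence every run begins and ends in $b$. Delete the first point of every run except the first run, restrict $\pi$ to what remains of $A_b$, and relabel increasingly. The result is a closed partition $\tau_b$ of $[j_b]$, where $j_b=|A_b|-d_b+1$.

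The edges within the runs of $A_b$ are exactly the loops at $b$ and the edges meeting its hanging components. Integrating these components turns the product over those edges into $B^{j_b-|\tau_b|}h_{\tau_b}(x_b)$, which we absorb into the measure at $b$. Afterwards $b$ has degree $2d_b$, or $2d_b-1$ if $b=b_*$. The remaining network satisfies the hypotheses of Lemma 3.3. Since $(j_b-|\tau_b|)+(d_b-1)=|A_b|-|\tau_b|$, that lemma gives

$$|\mathcal I(\pi,J)|\le2M\,B^{l-|\pi|}\,B^{(|J|-1)/2}\prod_{b\in J}\zeta(\tau_b,d_b).\tag{14}$$

We have $2B/n\le\gamma^2/q$, and comparison block by block shows that $r+2(l-|\pi|)\ge l-|J|$. Hence

$$|c(\pi,J)|\,B^{l-|\pi|}\le w(\pi)\,\gamma^{l-|J|}.\tag{15}$$

*Step 3: summation.* We claim that, for $1\le k\le l$,

$$\sum_{\pi,J:\ |J|=k}w(\pi)\prod_{b\in J}\zeta(\tau_b,d_b)\le128^l\,Y^k.\tag{16}$$

Let $W\subset[l]$ consist of the first points of all runs and the points belonging to no $A_b$. Let $\sigma$ be the restriction of $\pi$ to $W$, and mark its blocks $b\cap W$ for $b\in J$. These marked blocks have sizes $d_b$.

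The set $W$ and the marked partition $\sigma$ determine every $A_b$, because a point outside $W$ belongs to the same $A_b$ as the nearest point of $W$ on its left. Together with the partitions $\tau_b$, they determine $(\pi,J)$.

A block $b\in J$ of size $d_b+i$ corresponds to a block of size $d_b$ in $\sigma$ and a block of size $i+1$ in $\tau_b$. Every other block of $\pi$ appears unchanged in exactly one of these partitions. Since $(d_b+i-1)!\le2^{|b|}(d_b-1)!\,i!$,

$$w(\pi)\le2^l\,w(\sigma)\prod_{b\in J}w(\tau_b).$$

Fix $W$ and the marked partition $\sigma$. By the definition of $Y$, the sum of $w(\tau_b)\zeta(\tau_b,d_b)$ over $\tau_b$ is at most $2^{d_b}4^{j_b}Y\le8^{|A_b|}Y$. There are at most $2^l$ sets $W$ and at most $2^l$ markings, and $\sum_\sigma w(\sigma)\le2^l$ by (13). This proves (16).

Combining (14)–(16) gives

$$\|E_S[H_S^{l-1}\xi_S]\|\le2MY\,128^l\sum_{k=1}^l\gamma^{l-k}(\sqrt B\,Y)^{k-1}\le256\,MY(128\eta)^{l-1}.\qquad∎$$

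**Proof of Theorem 1.** Let $\Omega_1=\{\sqrt B\,Y\le c_1\}$, where $c_1\le1/8$ is an absolute constant chosen below. This event depends only on the sample, and $P(\Omega_1^c)\le BV/c_1^2$.

On $\Omega_1$ we have $\int\phi\otimes\phi\,d\rho_D\preceq2I$. Lemma 3.2(b) and Proposition 4.1 therefore give

$$(E_S\|H_S\|^{4q})^{1/(4q)}\le C_1\eta\tag{17}$$

with an absolute constant $C_1\ge128$. Choose $c_1=1/(2e^2C_1)$, and take $C_0$ large enough that $\gamma\le c_1$. Then $C_1\eta\le e^{-2}$ on $\Omega_1$. Put

$$\Omega=\Omega_1\cap\{\max_j\|H_{S_j}\|\le eC_1\eta\}.$$

By Markov's inequality, $P(\Omega_1\setminus\Omega)\le me^{-4q}\le N^{-3}\le V$. This proves the first part of (3).

Let $R(S)=[(I+H_S)^{-1}-I](\xi_S+\psi_S)$ and $\bar R=m^{-1}\sum_jR(S_j)$. The linear terms in (12) average exactly, so

$$(L_K+\lambda I)^{1/2}(\bar f-f_\lambda)=\xi_D+\psi_D+\bar R.\tag{18}$$

By Lemma 3.1, $E\|\xi_D+\psi_D\|^2\le C\mathcal E$. Write

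$$R(S)=Q(S)+(I+H_S)^{-1}\big[(-H_S)^q\xi_S-H_S\psi_S\big],\qquad Q(S)=\sum_{l=1}^{q-1}(-H_S)^l\xi_S.$$

We have $\|\xi_S\|\le2M\sqrt B$, $B\le N$ and $e^{-q}\le1/N$. Hence, on $\Omega$,

$$\|R(S_j)-Q(S_j)\|\le C\eta\,(MN^{-1/2}+\|\psi_{S_j}\|).$$

Lemmas 3.1 and 3.2(a) give

$$E\|\psi_{S_j}\|^2\le\|f_\lambda-f_\rho\|_\infty^2V+\frac Bn\|f_\lambda-f_\rho\|_\rho^2\le\mathcal E.$$

It remains to treat $Q$. On $\Omega_1$, Proposition 4.1 gives $\|E_SQ\|\le C\eta MY$ and $\|\xi_D\|\le CMY$. Put $\widehat{\mathcal N}=1+\int\|\phi\|^2d\rho_D$. Hölder's inequality, (17) and Lemma 3.2(a), with $B\le n$, yield

$$E_S\|Q\|^2\le C\eta^2\,(E_S\|\xi_S\|^4)^{1/2}\le C\eta^2M^2\big(Y^2+\widehat{\mathcal N}/n\big).$$

By Lemma 3.2(c),

$$E_S\Big\|\frac1m\sum_jQ(S_j)\Big\|^2\le C\eta^2M^2\big(Y^2+\widehat{\mathcal N}/N\big)\qquad\text{on }\Omega_1.$$

Since $EY^2\le V$ and $E\widehat{\mathcal N}/N\le2V$, we conclude that

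$$E\big[\eta^{-2}\|\bar R\|^2\,1_\Omega\big]\le C\mathcal E.\tag{19}$$

As $\eta\le1$ on $\Omega$, (18) and (19) prove (3).

Finally, $(L_K+\lambda I)^{1/2}(\bar f-f_D)=\bar R-R([N])$, and $\|R([N])\|\le C\eta\|\xi_D+\psi_D\|$ on $\Omega$. Thus $E[\eta^{-2}\|\bar f-f_D\|_\lambda^21_\Omega]\le C\mathcal E$. Apply Markov's inequality to this variable and to $\eta^2$, whose mean is at most $2\gamma^2+2BV$. This proves (4). ∎

**Proof of Theorem 2.** Spectral calculus gives the standard estimates [10]

$$\|f_\lambda-f_\rho\|_\rho\le\lambda^\beta\|u_\rho\|_\rho,\qquad\|f_\lambda-f_\rho\|_K\le\lambda^{\beta-1/2}\|u_\rho\|_\rho,\tag{20}$$

valid for $0<\beta\le1$ and $\frac12\le\beta\le1$, respectively. Here $B\le\kappa^2/\lambda$, $V\le15\kappa^2\bar\alpha/\lambda$ and $\|f_\lambda-f_\rho\|_\infty\le C'$. By (3), the contribution of $\Omega$ to the error is at most $C'(\lambda^{2\beta-1}+\bar\alpha/\lambda^2)$. The same bound holds for $E\|f_D-f_\rho\|_K^2$, by (9), (20) and

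$$\|f_D-f_\lambda\|_K\le\lambda^{-1}\Big\|\int(y-f_\lambda(x))K_x\,d\Delta\Big\|_K.$$

It remains to bound $\bar f-f_D$ on $\Omega^c$. Comparison with $f=0$ in (1) shows that always $\lambda\|\bar f-f_D\|_K^2\le4M^2$. Hence $\Omega_1\setminus\Omega$ contributes at most $4M^2/(N^3\lambda)\le C'\bar\alpha/\lambda^2$.

On $\Omega_1^c$ we use an estimate for a fixed data set, of the kind used for model averaging in [14]. Put $L_D=\int K_x\otimes K_x\,d\rho_D$ and $\phi'(x)=(L_D+\lambda I)^{-1/2}K_x$. Replacing $\rho$ by $\rho_D$ in (12) gives

$$(L_D+\lambda I)^{1/2}(f_S-f_D)=(I+H_S')^{-1}\xi_S',$$

where $H_S'=\int\phi'\otimes\phi'\,d(\rho_S-\rho_D)$ and $\xi_S'=\int(y-f_D(x))\phi'\,d(\rho_S-\rho_D)$.

We have $\sum_j\xi'_{S_j}=0$. Since $\int(y-f_D)^2d\rho_D\le M^2$, Lemma 3.2(a) gives $E_S\|\xi_S'\|^2\le M^2\kappa^2/(n\lambda)$. By Lemma 3.2(b), outside an event of probability $N^{-3}$, every $\|H'_{S_j}\|$ is at most $C\kappa\sqrt{q/(n\lambda)}$. This is at most $1/2$ when $C_0$ is large. Therefore, for every sample,

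$$E_S\|\bar f-f_D\|_K^2\le C'\Big(\frac{\log N}{n^2\lambda^3}+\frac1{N^3\lambda}\Big).$$

Multiplying by $P(\Omega_1^c)\le\min\{1,C'\bar\alpha/\lambda^2\}$ completes the proof. ∎

## 5. LEARNING RATES AND DISCUSSIONS

**Proof of Corollary 1.** We first bound $\|f_\lambda\|_\infty$. Spectral calculus gives $\|f_\mu-f_{2\mu}\|_\mu\le\mu^\beta\|u_\rho\|_\rho$. By (6), for $\mu\le1$,

$$\|f_\mu-f_{2\mu}\|_\infty\le\sqrt{c_0}\,\mu^{\beta-\nu/2}\|u_\rho\|_\rho.$$

For $\mu\ge1$ we have $\|f_\mu\|_\infty\le\kappa M$. Summing over $\mu=\lambda,2\lambda,4\lambda,\dots$ up to $1$ gives $\|f_\lambda\|_\infty\le C'$, because $\beta>\nu/2$.

Next, (6) and (7) give

$$V\le\frac{C'}N\sum_{k=1}^N\min\{\lambda^{-s},\lambda^{-\nu}k^{-t}\}\le C'\begin{cases}N^{-1}\lambda^{-s-(\nu-s)/t},&t>1,\\ N^{-1}\lambda^{-\nu}\log N,&t=1,\\ N^{-t}\lambda^{-\nu},&t<1.\end{cases}$$

For $t>1$ we split the sum at $k=\lambda^{-(\nu-s)/t}$. Since $\lambda\ge\lambda_*$, in all three cases $V\le C'\lambda_*^{2\beta}$, $BV\le C'\lambda_*^{2\beta-\nu}$ and $\mathcal E\le C'\lambda^{2\beta}$.

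The choice of $\lambda$ ensures $n\ge C_0B\log N$. The probability bounds now follow from (3), (20) and Markov's inequality. The truncated expectation bound follows because $P(\Omega^c)\le C'\lambda^{2\beta-1}$ when $\beta\ge\frac12$. ∎

**Proof of Theorem 3.** Let $0<\theta\le1$, $p=\theta^\nu$, and let $d$ be an integer with $1\le d\le\theta^{-s}$. On $X=\{0,1,\dots,d\}$, give each nonzero point mass $p$ and give $0$ the remaining mass. Set $K(j,j)=\theta/p$ for $j\ge1$, and let all other kernel values be zero.

The only nonzero eigenvalue of $L_K$ is $\theta$, with multiplicity $d$. Thus $\kappa\le1$ and $\|f\|_K^2=\|f\|_\rho^2/\theta$ on $H_K$, so it suffices to bound the $L^2$ error from below. Condition (6) holds with $c_0=1$, because $\theta/(\theta+\lambda)\le(\theta/\lambda)^a$ for $0\le a\le1$. We always put $y=0$ when $x=0$.

We use a *repeated sample*: draw independently from $\rho$, and repeat each draw $k=\lfloor(dp)^{-1/t}\rfloor$ times. Long stays in a rare set are a classical source of sharp examples for strong mixing; compare [2].

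For a repeated sample, $\alpha_l=0$ if $l\ge k$. If $l<k$, the past and the future share at most one draw $z$ and are independent given it. The covariance of a past and a future indicator is then $E[(F(z)-F(0,0))(G(z)-EG)]$ for functions $0\le F,G\le1$. Its modulus is at most $dp\le k^{-t}$. Hence $\alpha_l\le l^{-t}$ for all $l$.

*Part (i).* We use Assouad's method [13]. Take $\theta=\lambda_*$ and $h=c_2\theta^\beta/\sqrt{dp}$, with a small constant $c_2\le1/8$. Then $h\le c_2$. For $\omega\in\{\pm1\}^d$, let $y\in\{\pm1\}$ have mean $\omega_jh$ at $x=j\ge1$. Condition (5) holds with $\|u_\rho\|_\rho=c_2$.

Suppose that the sample laws for sign vectors differing in one coordinate have total variation distance at most $1/2$. Under the uniform prior, any estimator then gets each sign wrong with probability at least $1/4$. For some $\omega$, it therefore gets at least $d/8$ signs wrong with probability at least $1/8$. Each wrong sign costs at least $ph^2$, giving squared error at least $c_2^2\theta^{2\beta}/8$. It remains to construct such sample laws satisfying (7).

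*When $t>1$,* take $d=\lfloor\theta^{-s}\rfloor$ and a repeated sample. For large $N$ we have $k\le N$. The Kullback–Leibler divergence between neighboring laws is at most

$$4\lceil N/k\rceil\,ph^2\le32c_2^2\,N\theta^{2\beta+s+(\nu-s)/t}=32c_2^2\le\tfrac12.$$

Pinsker's inequality gives the required bound.

*When $t\le1$,* take $d=1$ and independent inputs. Let $\Theta_1,\dots,\Theta_N$ be centered hidden variables, independent of the inputs, with $|\Theta_i|\le1/2$. Given the inputs and hidden variables, draw the labels independently, with mean $\omega h+\Theta_i$ if $x_i=1$. Each $z_i$ has the required marginal law.

For $i\ne j$, the law of $(z_i,z_j)$ differs from the product law at four points, by $\pm p^2E[\Theta_i\Theta_j]/4$. Hence

$$\alpha_{ij}\le p^2|E\Theta_i\Theta_j|/2.$$

The distance between the two sample laws is at most the distance between the laws of $(h+\Theta_i)_i$ and $(-h+\Theta_i)_i$.

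For $t<1$, let all $\Theta_i$ equal one uniform variable on $[-2h,2h]$. The latter distance is then $1/2$, and $\alpha_{ij}\le p^2h^2=c_2^2N^{-t}$, which gives (7).

For $t=1$, let $\Lambda=\{l:64p^{-2}\le2^l\le N\}$. Since $2\beta>\nu$, its size is of order $\log N$. Let the variables $U_{l,j}$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$, and put

$$\Theta_i=p^{-1}\sum_{l\in\Lambda}2^{-l/2}\,U_{l,\lceil i/2^l\rceil}.$$

Then $|\Theta_i|\le1/2$ and $p^2|E\Theta_i\Theta_j|\le\sum_{2^l>|i-j|}2^{-l}\le2/|i-j|$, which gives (7). Shifting every $U_{l,j}$ by $2hp\,2^{l/2}/|\Lambda|$ shifts every $\Theta_i$ by $2h$. The square root of the density has a square integrable derivative, so a shift by $u$ has squared Hellinger distance at most $Cu^2$. Squared Hellinger distance is subadditive over products. The total is therefore at most

$$C\sum_{l\in\Lambda}\frac N{2^l}\cdot\frac{h^2p^2\,2^l}{|\Lambda|^2}=\frac{Cc_2^2\log N}{|\Lambda|}.$$

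For small $c_2$ the total variation distance is at most $1/2$. This proves (i).

*Parts (ii) and (iii).* Take $d=1$ and noiseless labels, with $f_\rho(1)=h=\theta^\beta/\sqrt p\le1$. For every $\lambda$, a local estimator has value in $[0,h]$ at the point $1$. It vanishes if its subset contains no sample at that point.

For (ii), take independent samples and $p=1/(8n)$. The expected number of samples at $1$ is $m/8$. So, for any partition rule, the expected fraction of subsets containing that point is at most $1/8$.

For (iii), take a repeated sample and $p=n^{-t/(1+t)}/32$. A consecutive block contains the point $1$ with probability at most

$$(n/k+2)p\le2np^{1+1/t}+2p\le1/8.$$

In both cases Markov's inequality gives $\bar f(1)\le h/2$ with probability at least $3/4$. On that event $\|\bar f-f_\rho\|_\rho^2\ge\theta^{2\beta}/4$, where $\theta=p^{1/\nu}$. This proves (ii) and (iii). ∎

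We now compare these results with earlier work. In the setting of [16], $s=\nu=1$. For $t>1$ and $\beta>\frac12$, the optimal squared $K$-error has order $N^{-(2\beta-1)/(2\beta+1)}$. Up to logarithms, the conditions on $m$ for attaining it are as follows.

| Result | Criterion | Bound on $m$ |
|---|---|---|
| Zheng, Sun and Pang [16] | mean square | $N^{(2\beta-1)/(2\beta+1)}$, sufficient |
| Theorem 2, random partition | mean square | $N^{(2\beta-1/2)/(2\beta+1)}$, sufficient |
| Corollary 1, random partition | probability | $N^{2\beta/(2\beta+1)}$, sufficient |
| Theorem 3, consecutive blocks | either | $N^{(2\beta-1/t)/(2\beta+1)}$, necessary |
| Theorem 3, any partition | either | $N^{2\beta/(2\beta+1)}$, necessary |

The models in Theorem 3(iii) are strongly mixing and are stored in consecutive blocks, as [12] permits. Under polynomial mixing, therefore, no sharper analysis under the hypotheses of [12] or [16] could attain the rates of Corollary 1 throughout the range (8).

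If $\max_i\sum_{j\ne i}r_{ij}$ is bounded, then $V=O(\mathcal N/N)$. This includes pairwise independent samples and stationary Markov chains with an absolute spectral gap. The proof of Corollary 1 then applies with $\lambda_*=N^{-1/(2\beta+s)}$, and allows $m$ of order $N^{(2\beta+s-\nu)/(2\beta+s)}/\log N$. For $\nu=1$ this is the exponent obtained in [7] under full independence.

By (4), if $\lambda=\lambda_*$ and $m=o(N\lambda_*^\nu/\log N)$, then $\|\bar f-f_D\|_\lambda^2=o_P(\lambda_*^{2\beta})$. In this range the effect of distributing the data is of smaller order than the minimax error.

The logarithm cannot be dropped from the hypothesis of Theorem 1. Take the two-point space above with $p=1/2$, $K(1,1)=1$, $y=x$, independent samples and $\lambda=1/N$. Then $B\le2$ and $0\le\bar f(1)\le1$, so (3) would give $E\|\bar f-f_\rho\|_\rho^2=O(1/N)$. But each machine misses the point $1$ with probability $2^{-n}$, so this error is at least $4^{-n}/2$.

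## 6. CONCLUSION

With random allocation, distributed kernel ridge regression needs about $B\log N$ samples per machine, and dependence affects the error bound only through the pairwise quantity $V$. This gives minimax rates for every polynomial decay of the pairwise coefficients, with the best possible exponent for the number of machines.

The full range (8) is proved in probability and in truncated mean square. For the untruncated mean square, Theorem 2 covers a smaller range, which is still polynomially larger than that of [16]. For $t\le1$, the minimax statement refers to the pairwise class (7), and we do not claim it for the smaller class of strongly mixing sequences. The method also requires that the learner can choose which machine receives each sample.
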